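\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\problem}{\texttt{BudgetedAdsMAB}\xspace}
\newcommand{\UCB}{\texttt{UCB1}\xspace}
\newcommand{\BUCB}{\texttt{BudgetedUCB}\xspace}
\newcommand{\regret}{\mathtt{Regret}}
\newcommand{\kB}{i_{\mathtt{B}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\title{Bandits with budgets: a short proof by pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Slivkins (2013) for
pay-per-click ad allocation with unknown click probabilities and a budget for
each ad. We pair the impressions that the algorithm misses, in any order, with
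those that it makes in excess. The benchmark's choices bound the cost of a
pair from below, the algorithm's choices bound it from above, and the theorem
follows by summing one inequality over the pairs. The three-case lemma at the
center of the original analysis is not needed.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem (\emph{MAB}), an algorithm has to learn the
values of several actions, or \emph{arms}, while collecting rewards from them.
A standard solution for stochastic rewards is \UCB~\cite{ACF}, which always
plays the arm with the highest upper confidence bound.

Pay-per-click advertising fits this framework: the arms are ads, and the
unknowns are their click probabilities. However, an ad drops out once its
advertiser's budget is spent, so the set of arms depends on the algorithm's
own past choices. Slivkins~\cite{Sli} proved that \UCB, restricted to the
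remaining ads, still has a logarithmic, instance-dependent regret bound. This
paper gives a simpler proof of that theorem.

\subsection{Problem formulation: \problem}

We use the model of~\cite{Sli}. There are $k$ arms and $T\geq 2$ rounds. Arm
$i$ has a known payment-per-click $b_i>0$, a known budget $B_i$, and an
unknown click probability $\mu_i$. It is \emph{available} while its remaining
budget exceeds $b_i$, and \emph{exhausted} afterwards. Arms that are not
available at the start are discarded. In each round an algorithm plays one
available arm, if there is any; such a play is called an \emph{impression}. An
impression of arm $i$ is clicked with probability $\mu_i$, independently of
the past, and a click moves $b_i$ from the budget of this arm to the
algorithm's reward. Let $w_i=b_i\mu_i$, and number the arms so that
$w_1\geq\dots\geq w_k$.

\xhdr{Benchmark.}
The \emph{greedy benchmark} always plays the lowest-numbered available arm.
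Thus the arms that it exhausts are $1,\dots,\kB$, for some random
$\kB\in\{0,\dots,k\}$. We write $\regret$ for the amount by which its expected
total reward exceeds that of \BUCB, the algorithm of~\cite{Sli}. This
algorithm is recalled in Section~\ref{sec:alg}. It has one parameter, a
constant $C$, for which~\cite{Sli} gives the value $10$.

\subsection{Our contributions}

We prove the main theorem of~\cite{Sli}, with explicit constants and with no
restrictions on the number of arms, the payments or the budgets. For $\eps>0$
and $i\geq 1$, let
\[
  S_i \;=\; \sum_{j=i+1}^{k}\frac{b_j^2}{\max(\eps,\,w_i-w_j)} .
\]
Empty sums are zero. Since there is no arm $0$, we also set $S_0=0$.

\begin{theorem}\label{thm:main}
Let $C\geq 2$ and $\eta=2w_1T^{3-C^2}$. For every instance of \problem and
every $\eps>0$,
\begin{equation}\label{eq:main}
  \regret \;\leq\; \eps T
     + 8C^2\log T\cdot \E\Big[\max_{i\in\{\kB,\,\kB+1\}} S_i\Big] + \eta .
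\end{equation}
\end{theorem}

The term $\eta$, which is $2w_1T^{-97}$ for $C=10$, pays for the event that a
confidence interval fails. It is not displayed in~\cite{Sli}, where this event
is set aside as negligible. Some such term is needed to cover all instances
and all $\eps>0$ with an absolute constant (see Appendix~\ref{app}). Outside
of degenerate cases it is absorbed, and we obtain the inequality exactly as
printed in~\cite{Sli}.

\begin{corollary}\label{cor:main}
Inequality~\eqref{eq:main} holds without the term $\eta$, and with $32$ in
place of $8$:
\begin{itemize}
\item[(a)] for all $\eps\geq 2\eta/T$, on every instance;
\item[(b)] for all $\eps>0$, unless $\regret<2\eta$;
\item[(c)] for all $\eps>0$, if the $k$ arms cannot all be exhausted within
  $T$ rounds and $b_k^2\geq\eta w_1$. (For $C=10$, the latter condition
  follows from $b_k\geq w_1T^{-48}$.)
\end{itemize}
\end{corollary}

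\subsection{Discussion}

The proof in~\cite{Sli} is organized around the best arm that \BUCB fails to
exhaust. Its main lemma locates this arm relative to $\kB$ and bounds the
regret in terms of it, with a separate regrouping of sums in each of three
cases. Another lemma bounds the number of impressions of each arm in terms of
the best arm available at its last impression. These auxiliary arms are then
compared with one another and eliminated from the bound.

Our proof has no auxiliary arms and no cases, and it never determines which
arms the algorithm exhausts. It looks at two arms at a time, and applies one
observation, \eqref{eq:key} below, to the algorithm and to the benchmark
alike. We keep two ingredients of~\cite{Sli}: the two are run on the same
clicks, and indices are compared in the usual way~\cite{ACF}. The only result
used without proof is Hoeffding's inequality.

The form of the budget constraint matters only for~\eqref{eq:key}. So the
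proof also covers any other rule that retires an ad for good on the basis of
its own sequence of clicks and non-clicks, such as a cap on impressions.

\section{The algorithm: \BUCB}\label{sec:alg}

Let $n_i(t)$ count the impressions of arm $i$ before round $t$, and let
$\nu_i(t)$ be the fraction of them that were clicked ($0$ if there were none).
The \emph{confidence radius} and the \emph{index} of arm $i$ are
\[
  r_i(t)=C\sqrt{\frac{\log T}{1+n_i(t)}}
  \qquad\text{and}\qquad
  I_i(t)=b_i\big(\nu_i(t)+r_i(t)\big),
\]
where the logarithm is natural. In round $t$, \BUCB plays an available arm
whose index is largest. Ties may be broken by any rule that depends only on
the past.

\section{Analysis: proof of Theorem~\ref{thm:main}}\label{sec:analysis}

\xhdr{Notation.}
Draw independent bits $Y_{i,s}$ with mean $\mu_i$, for $i\leq k$ and
$s\leq T$. Run both the algorithm and the benchmark, letting the $s$-th
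impression of arm $i$ in either run be clicked exactly when $Y_{i,s}=1$.
Suppose that, in total, the algorithm plays arm $i$ exactly $n_i$ times and
the benchmark plays it $m_i$ times. Given the past of a run, an impression of
arm $i$ earns $w_i$ in expectation. Hence
\[
  \regret=\E[R],\qquad\text{where}\quad R=\textstyle\sum_i (m_i-n_i)\,w_i .
\]

Call the outcome \emph{clean} if $|\nu_i(t)-\mu_i|\leq r_i(t)$ for all arms
$i$ and rounds $t$. In that case
$w_i\leq I_i(t)\leq w_i+2b_ir_i(t)$.

\begin{claim}\label{cl:clean}
The outcome is clean with probability at least $1-2T^{2-C^2}$.
\end{claim}

\begin{proof}
An arm that has not been played satisfies the condition, as its radius exceeds
$1$. Call arm $i$ \emph{bad} if, for some $s\in\{1,\dots,T\}$, the average of
$Y_{i,1},\dots,Y_{i,s}$ is more than $C\sqrt{\log T/(1+s)}$ away from $\mu_i$.
Hoeffding's inequality~\cite{Hoe} states that an average of $s$ independent
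bits is more than $x$ away from its mean with probability at most
$2e^{-2sx^2}$. So each arm is bad with probability at most $2T^{1-C^2}$.
Whether the algorithm ever plays arm $i$ is determined by the bits of the
other arms, and so is independent of whether $i$ is bad. Thus the probability
that it plays some bad arm is at most
$2T^{1-C^2}\sum_i\Pr[n_i\geq1]\leq 2T^{2-C^2}$.
\end{proof}

\xhdr{Pairing.}
Observe that
\begin{equation}\label{eq:key}
\text{\emph{a run that plays an arm fewer times than the other run does not
exhaust it.}}\tag{$*$}
\end{equation}
Indeed, after the same impressions and the same clicks, the other run found
this arm still available. In particular, $\sum_i n_i=\sum_i m_i$: a run with
fewer impressions would always have an available arm, and so would use all $T$
rounds.

Make one list with $m_i-n_i$ copies of each arm $i$ such that $m_i>n_i$, and
another with $n_j-m_j$ copies of each arm $j$ such that $n_j>m_j$. The lists
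have equal length, at most $T$. Match them arbitrarily into pairs $(i,j)$.
Then $R$ is the sum, over the pairs, of their \emph{costs} $g=w_i-w_j$.

\xhdr{The cost of one pair.}
Fix a pair $(i,j)$. The benchmark plays $i$ and, by~\eqref{eq:key}, does not
exhaust $j$. So $i\leq\kB+1\leq j$. As $i\neq j$, the number $h=\max(i,\kB)$
lies in $\{\kB,\kB+1\}$ and satisfies $i\leq h<j$. Therefore
\begin{equation}\label{eq:lower}
  g\;\geq\; w_h-w_j\;\geq\;0 .
\end{equation}
The algorithm plays $j$ and, by~\eqref{eq:key}, does not exhaust $i$. Let $t$
be the last round in which it plays $j$, so that $1+n_j(t)=n_j$. If the
outcome is clean, then
\begin{equation}\label{eq:upper}
  w_i\;\leq\; I_i(t)\;\leq\; I_j(t)\;\leq\; w_j+2Cb_j\sqrt{\log T/n_j}.
\end{equation}
Using~\eqref{eq:upper} in the numerator and~\eqref{eq:lower} in the
denominator, we get
\begin{equation}\label{eq:pair}
  g\;\leq\;\eps+\frac{g^2}{\max(\eps,g)}
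   \;\leq\;\eps+\frac{4C^2\log T}{n_j}\cdot\frac{b_j^2}{\max(\eps,\,w_h-w_j)} .
\end{equation}

\xhdr{Summing up.}
The last fraction in~\eqref{eq:pair} is the term of $S_h$ indexed by $j$.
There are at most $T$ pairs, and at most $n_j$ of them contain $j$. So for a
clean outcome,
\[
  R\;\leq\;\eps T+4C^2\log T\cdot\big(S_{\kB}+S_{\kB+1}\big).
\]
For any outcome $R\leq w_1T$, so by Claim~\ref{cl:clean} the outcomes that are
not clean add at most $\eta$ to $\E[R]$. Bounding $S_{\kB}+S_{\kB+1}$ by twice
the maximum and taking expectations gives~\eqref{eq:main}. \qed

\section{Related work}

The model, the algorithm and the theorem are due to Slivkins~\cite{Sli}, as is
the use of common bits $Y_{i,s}$ (the ``stack realization'') for this problem.
The chain of inequalities~\eqref{eq:upper} comes from Auer, Cesa-Bianchi and
Fischer~\cite{ACF}, and is also used in~\cite{Sli}. We are not aware of
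another proof of the theorem.

Combes, Jiang and Srikant~\cite{CJS} also study per-arm budgets. They give
asymptotic lower bounds, and a variant of KL-UCB that matches them. Bandits
with knapsacks~\cite{BKS} allow much more general resource constraints.
Flajolet and Jaillet~\cite{FJ} obtain logarithmic regret in that framework,
for a different algorithm and under nondegeneracy assumptions.

\xhdr{Similar arguments.}
The devices that we combine are known from other bandit problems. Kveton et
al.~\cite{KWAEE} pair the chosen items with optimal items in each episode of a
matroid bandit, compare the indices within each pair, and then count pairs
across episodes with a telescoping sum. We pair only once, after the last
round, so the final count $n_j$ serves for all pairs that contain $j$. For
rotting bandits, Seznec et al.~\cite{SLCLV} use the fact that an algorithm has
as many ``overpulls'' as ``underpulls'' relative to a greedy benchmark. They
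bound every underpull by the best value left at the end, which corresponds to
the best unexhausted arm in~\cite{Sli}. Finally, bounding a loss by its square
divided by a gap, as in~\eqref{eq:pair}, is a familiar step in the analysis of
linear bandits~\cite{DHK}.

\appendix
\section{The additive term}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Write
$M=\max(S_{\kB},S_{\kB+1})$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Halving $\eps$ at most doubles each $S_i$. So Theorem~\ref{thm:main}, applied
with $\eps/2$, gives
\[
  2(\regret-\eta)\;\leq\;\eps T+32C^2\log T\cdot\E[M].
\]
If $\regret\geq2\eta$, the left side is at least $\regret$, which proves (b).
Part (a) follows, because in the remaining case $\regret<2\eta\leq\eps T$.

For (c), we may assume that $k\geq2$ and $\eps<w_1$, since otherwise
$\regret\leq\eps T$. Then $h=\max(1,\kB)$ is less than $k$, so
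$M\geq S_h\geq b_k^2/w_1\geq\eta$. Thus $\eta\leq\E[M]$, and (c) follows
from~\eqref{eq:main}.
\end{proof}

\xhdr{Why some additive term is needed.}
Fix $C\geq 2$. We show that no constant $K$ makes
$\regret\leq\eps T+K\log T\cdot\E[M]$ true for all instances and all
$\eps>0$. Let $T\geq64$ and $\eps=4^{-T}$. Take four arms, with $(b_i,\mu_i)$
equal to
\[
  (T,\,1),\qquad (1,\,\tfrac12),\qquad (2/\sqrt T,\,1),\qquad (2^{-T},\,0),
\]
and with $B_i=\frac32 b_i$, so that one click exhausts an arm. Let $F$ be the
event that $Y_{2,1}=\dots=Y_{2,T-2}=0$. Its probability is $p=2^{2-T}$.

Outside $F$ we have $\kB=3$, so $M\leq 4^{-T}\sqrt T$. On $F$ we have
$\kB\in\{1,2\}$, so $M\leq\max(S_1,S_2,S_3)=O(1/T)$. Hence, for fixed $K$,
\[
  \eps T+K\log T\cdot\E[M]\;=\;O\big(p\,(\log T)/T\big).
\]

On $F$, the benchmark's counts are $(m_1,\dots,m_4)=(1,T-1,0,0)$. The
algorithm cannot have the same counts. Indeed, after $T-2$ unclicked
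impressions arm $2$ has index $C\sqrt{\log T/(T-1)}$, which is less than the
index $2C\sqrt{\log T/T}$ of the unplayed arm $3$. So on $F$ there is at least
one pair $(i,j)$. It has $i\leq2$ and $i<j$, and hence cost at least $1/4$. By
\eqref{eq:lower}, which holds for every outcome, no pair has negative cost.
Thus $\regret\geq p/4$, which exceeds the bound above for large $T$.

\end{document}
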